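\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[dvipsnames]{xcolor}
\usepackage[colorlinks=true,linkcolor=MidnightBlue,citecolor=MidnightBlue,urlcolor=MidnightBlue]{hyperref}
\DeclareMathOperator*{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\title{Data Reuse and Its Limits in Proxy-Boosting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Proxy-boosting satisfies $n$ requirements, realizable with margin $\gamma$, by training about $\gamma^{-2}\log n$ models on different weightings of those requirements. If we know only that the training procedure generalizes on each fixed weighting, the safe implementation gives every model a fresh dataset. We determine how much of this data can be saved. The answer depends on the excess risk $\xi$ of the training procedure. For $n^{-1/10}\leq\xi\leq\gamma/2$, when training data dominates the cost of evaluation, the worst-case number of datasets is
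\[
\Theta\!\left(\frac{\log n}{\gamma\log(1+\gamma^2/\xi)}\right).
\]
Fresh sampling is thus suboptimal by a factor of at least order $1/\gamma$ once $\xi\leq\gamma^2$, even without uniform convergence or stability. The lower bound applies to every algorithm. We also show that the saving is computationally expensive. A black-box method making at most $\exp(n^{1/4})$ training calls needs order $\gamma^{-2}\log n$ datasets throughout this range, however accurate the training procedure is.
\end{abstract}

\section{Introduction}

A model that performs well on average can still fail an important requirement. The Aligned-PAC framework of Shalev-Shwartz and Shashua~\cite{sss2026} therefore describes intended behavior by many \emph{proxies}, each with its own loss, example distribution, and threshold. Their proxy-boosting algorithm reduces the satisfaction of $n$ training proxies to ordinary learning. Suppose one hypothesis meets all thresholds with margin $\gamma$, and an oracle minimizes any weighted average of the risks to within $\xi\leq\gamma/2$. Then $O(\gamma^{-2}\log n)$ oracle calls produce an ensemble that meets every threshold.

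This guarantee leaves out the data consumed by the oracle, and the authors list that cost as an open problem. There is an obvious way to pay it. If the oracle is a training procedure that needs $m_0$ examples, we can give it $m_0$ new examples in every round. It is less obvious that we can do better. The weights in later rounds depend on models trained earlier, and hence on their data. A guarantee for each fixed weighting says nothing about a weighting chosen in this way. Uniform convergence would remove the difficulty, but the framework is intended for models whose complexity bounds are uninformative.

We show that the amount of data that can be saved is governed by the accuracy $\xi$. In the analysis of proxy-boosting, this parameter enters only through the edge $\gamma-\xi$, so a nearly perfect oracle is no better than one with $\xi=\gamma/2$, up to constants. The optimal cost behaves differently. It is of order $m_0\Lambda$, where
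\begin{equation}\label{eq:lambda}
\Lambda=\Lambda(n,\gamma,\xi)=\frac{\log n}{\gamma\log(1+\gamma^2/\xi)}
\asymp
\begin{cases}
\dfrac{\xi\log n}{\gamma^3} & \text{if }\xi\geq\gamma^2,\\[2ex]
\dfrac{\log n}{\gamma\log(2\gamma^2/\xi)} & \text{if }\xi\leq\gamma^2.
\end{cases}
\end{equation}
The number of datasets falls in proportion to $\xi$ until $\xi$ reaches $\gamma^2$. After that it falls only logarithmically, and it is still at least of order $1/\gamma$ at $\xi=n^{-1/10}$.

The upper bound comes from a geometric observation. For certain weightings, all nearly optimal hypotheses have nearly the same risks on most proxies. On these weightings, an accurate learner is forced to be stable. We prove that they are numerous enough for their optimal hypotheses to carry out a large step of boosting. We do not need to locate them: we train on a net of weightings, using one dataset, and select a mixture of the results.

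This search is expensive, and our last result shows that some such expense is unavoidable. Among black-box methods making at most $\exp(n^{1/4})$ calls, proxy-boosting with fresh data is optimal at every accuracy in our range. Between these methods and unrestricted ones there is a gap of order $\log(1+\gamma^2/\xi)/\gamma$ in the amount of training data.

\section{Learning Oracles with a Sample Budget}
\label{sec:framework}

A \emph{problem} consists of a hypothesis class $\mathcal H$, losses $\ell_1,\ldots,\ell_n:\mathcal H\times\mathcal X\to[0,1]$ with $n\geq2$, thresholds $\tau_1,\ldots,\tau_n\in[0,1]$, and a family of \emph{instances}. An instance is a tuple $(\mathcal D_1,\ldots,\mathcal D_n)$ of example distributions. In a given instance, the violation vector of $h$ has coordinates
\[
v_i(h)=\E_{x\sim\mathcal D_i}[\ell_i(h,x)]-\tau_i.
\]
An ensemble $\pi$ is a finitely supported distribution over $\mathcal H$, and $v(\pi)=\E_{h\sim\pi}v(h)$. The problem is \emph{$\gamma$-realizable} if every instance has a hypothesis $h^*$ with $v_i(h^*)\leq-\gamma$ for all $i$. We write $\Delta_n$ for the probability simplex and $\mathbf 1$ for the all-ones vector. Logarithms are natural.

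A learner receives a weighting $q\in\Delta_n$ and a dataset $S$ of $m_0$ independent examples. We consider two ways of collecting $S$. In a \emph{fixed design}, each proxy contributes a prescribed number of examples that does not depend on $q$, as with equal allocation. In the \emph{proportional design}, each example is obtained by drawing $i\sim q$ and then $x\sim\mathcal D_i$. The distinction disappears when the proxies share an example distribution.

\begin{definition}[Accurate learner]\label{def:learner}
A possibly randomized map $A$ into $\mathcal H$ is an $(m_0,\xi)$-learner if, in every instance and for every fixed $q\in\Delta_n$,
\[
\E\bigl[q\cdot v(A(q,S))\bigr]\leq\inf_{h\in\mathcal H}q\cdot v(h)+\xi.
\]
\end{definition}

This is the oracle assumption of~\cite{sss2026}, stated in expectation over the training data. Nothing else is assumed about $A$ or $\mathcal H$.

An algorithm \emph{solves} the problem with $m$ examples if, in every instance, it draws at most $m$ examples and, with probability at least $2/3$, returns an ensemble with $\max_i v_i(\pi)\leq0$. It may choose the proxy for each draw adaptively. The count includes both training and evaluation examples.

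Our baseline is proxy-boosting with a fresh dataset in each round. For $\xi\leq\gamma/2$, it solves the problem with $O(\gamma^{-2}\log n)$ calls and
\begin{equation}\label{eq:baseline}
O\bigl((m_0+n)\,\gamma^{-2}\log n\bigr)
\end{equation}
examples. This is essentially Theorem~5 of~\cite{sss2026}. Appendix~\ref{app:reuse} checks that a guarantee in expectation suffices for it.

\section{Reusing Training Data via Exposed Points}
\label{sec:reuse}

Proxy-boosting uses a learning rate of order $\gamma$ because the violations of one hypothesis can vary by a constant from proxy to proxy. To take a larger step with one dataset, we need to extract an ensemble with a stronger guarantee. For weights $q$ and a learning rate $\eta$, define
\[
\Phi_q(y)=\frac1\eta\log\sum_{i=1}^nq_ie^{\eta y_i},
\qquad
\|y\|_q^2=\sum_{i=1}^nq_iy_i^2.
\]
If each round supplies an ensemble with $\Phi_q(v(\pi))\leq-\gamma/2$, multiplicative weights finishes after $O(\log n/(\eta\gamma))$ rounds. The question is how large $\eta$ can be.

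\subsection{Weightings with a stable answer}

Let $V$ be the closure of $\{v(h):h\in\mathcal H\}$. Say that a nonnegative vector $u$ \emph{exposes $z\in V$ with curvature $\lambda$} if
\begin{equation}\label{eq:exposed}
u\cdot(y-z)\geq\lambda\|y-z\|_q^2\qquad\text{for every }y\in V.
\end{equation}
When $u$ has total mass of order one, a learner with excess risk $\xi$ for this weighting returns a point within expected squared distance $O(\xi/\lambda)$ of $z$.

The set $V$ is arbitrary, so a particular weighting need not expose anything. Nevertheless, Lemma~\ref{lem:exposure} shows that some mixture of points exposed with curvature of order $\gamma$ does almost as well as $h^*$ under $\Phi_q$. The exposing weightings are unknown, but they depend only on the instance and on $q$. Definition~\ref{def:learner} therefore applies to each of them, even if all calls share one dataset. Averaging the answers approximates the mixture with squared error $O(\xi/\gamma)$.

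The second-order effect of this error on $\Phi_q$ is $O(\eta e^{2\eta}\xi/\gamma)$. It stays below the margin for $\eta$ of order $\log(1+\gamma^2/\xi)$, which explains Equation~\ref{eq:lambda}.

\subsection{Proxy-boosting with data reuse}
\label{sec:algorithm}

If $\xi>\gamma/128$, we use the baseline. Otherwise, set
\[
\eta=2^{-11}\log(1+\gamma^2/\xi),
\qquad
B=\left\lceil\frac{4\log n}{\eta\gamma}\right\rceil,
\]
and let $\mathcal G$ be a $\xi$-net of $\Delta_n$ in the $\ell_1$ norm. For a fixed design, start with uniform $q$ and repeat the following $8B$ times:
\begin{enumerate}
\item Draw one fresh dataset $S$ and compute the candidates $A(w,S)$ for all $w\in\mathcal G$.
\item Use fresh evaluation examples to compute an estimate $\widehat v(h)$ for every candidate $h$.
\item Find the mixture $\pi$ of candidates minimizing $\Phi_q(\widehat v(\pi))$. If the minimum is at most $-3\gamma/8$, keep $\pi$, multiply each $q_i$ by $e^{\eta\widehat v_i(\pi)}$, and normalize.
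\end{enumerate}
Return the uniform mixture of the kept ensembles.

\begin{theorem}[Data reuse]\label{thm:upper}
Let $0<\gamma\leq1/2$ and $0<\xi\leq\gamma/2$. Every $\gamma$-realizable problem with a fixed-design $(m_0,\xi)$-learner can be solved with
\[
O\!\left(\Bigl(m_0+\frac{n^2\log(1/\xi)}{\gamma^2}\Bigr)\bigl(1+\Lambda(n,\gamma,\xi)\bigr)\right)
\]
examples and $\exp(O(n\log(1/\xi)))$ calls to the learner. For the proportional design, the same holds with $\xi$ replaced by $\max\{\xi,\gamma^2\}$.
\end{theorem}

The proof is in Appendix~\ref{app:reuse}. The only union bound over the net concerns evaluation, and it produces the term that is independent of $m_0$. The learner may fail on many weightings in the net, including those that its own earlier outputs would have suggested.

\section{The Limits of Data Reuse}
\label{sec:limits}

Both lower bounds hold under the conditions
\begin{equation}\label{eq:range}
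n\geq n_0,\qquad \gamma\leq\frac1{32},\qquad
n^{-1/10}\leq\xi\leq\frac\gamma2,\qquad m_0\geq8\lceil\log n\rceil,
\end{equation}
where $n_0$ is a universal constant. In each construction all proxies share one example distribution, so the bounds apply to both designs.

\subsection{A matching lower bound}

Imagine that each dataset unlocks a hypothesis with a blind spot: a random fraction $\xi/\gamma$ of the proxies on which its loss is higher by a constant. Its loss elsewhere is slightly lower, so the perturbation has mean zero. An average of $K$ such hypotheses violates a proxy that lies in about $\gamma K$ more blind spots than expected. A Poisson estimate puts the probability of this event near $\exp(-K\gamma\log(1+\gamma^2/\xi))$, which is $1/n$ at $K=\Lambda$.

The difficulty is that these hypotheses also raise the standard the learner must meet. On a weighting that avoids its blind spot, such a hypothesis beats $h^*$ by about $\xi/\gamma$, far more than $\xi$. The learner must compete with it using an unrelated dataset. We therefore close the class under adding one more blind spot, at a charge of $\xi/2$. After order $\gamma/\xi$ additions the charges exhaust the margin, and the resulting hypotheses can be made available for free. Multiplying the perturbations keeps each addition centered and all losses bounded.

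\begin{theorem}[Lower bound for all algorithms]\label{thm:lower}
There is a universal constant $c>0$ with the following property. Under Equation~\ref{eq:range}, there is a $\gamma$-realizable problem that has an $(m_0,\xi)$-learner and cannot be solved with
\[
c\,m_0\,\Lambda(n,\gamma,\xi)
\]
examples. This holds even for algorithms with unlimited computation and full knowledge of the problem and the learner.
\end{theorem}

Appendices~\ref{app:certificate} and~\ref{app:lower} give the proof. Under Equation~\ref{eq:range} we have $\Lambda\geq1/\gamma$. Thus, for $m_0\geq n^2\gamma^{-2}\log(1/\xi)$, the worst-case sample complexity is $\Theta(m_0\Lambda)$. This covers the whole range for fixed designs, and the range $\xi\geq\gamma^2$ for the proportional design.

Some polynomial lower limit on $\xi$ is necessary. For a fixed design and $\xi\leq2^{-11}\gamma^3/n$, a single training dataset suffices, as shown at the end of Appendix~\ref{app:reuse}.

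\subsection{Reuse requires many calls}

A \emph{black-box} algorithm knows $n,\gamma,\xi,m_0$ and the thresholds, but receives no description of $\mathcal H$ or the losses. It may call the learner with any weighting and any dataset assembled from the examples it has drawn, in any order and with repetitions. It may evaluate the returned hypotheses, and it must output a mixture of them. The baseline and the algorithm of Theorem~\ref{thm:upper} are both black-box.

Exposing weightings always exist, but they can be hard to find. We construct a class whose hypotheses are nearly tied unless the weighting is correlated with hidden random vectors. The learner breaks these ties using its data. An algorithm that cannot guess a hidden vector then sees only the hypotheses that its examples point to.

\begin{theorem}[Lower bound with a call budget]\label{thm:calls}
There is a universal constant $c>0$ with the following property. Assume Equation~\ref{eq:range}, and consider a black-box algorithm using at most $\exp(n^{1/4})$ calls and
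\[
c\,m_0\,\gamma^{-2}\log n
\]
examples. There are a $\gamma$-realizable problem and an $(m_0,\xi)$-learner on which it fails with probability greater than $1/2$, even if it is told the exact violation vector of every returned hypothesis.
\end{theorem}

The proof is in Appendix~\ref{app:calls}. For $m_0\geq n$, the bound matches Equation~\ref{eq:baseline}. Within this call budget, reducing the excess risk from $\gamma/2$ to $n^{-1/10}$ saves at most a constant factor in the number of datasets.

\section{Related Work}
\label{sec:related}

\paragraph{Learning across distributions.}
Simultaneous learning on several distributions is studied in~\cite{blum2017,haghtalab2022}. For a class of VC dimension $d$, drawing fresh data in every round gives $\widetilde O(d\gamma^{-4}+n\gamma^{-2})$ examples~\cite{awasthi2023}. Zhang et al.~\cite{zhang2024} reuse data to obtain $\widetilde O((d+n)\gamma^{-2})$, and Peng~\cite{peng2024} obtains this rate up to a subpolynomial factor. These improvements rely on a complexity bound for the class, which general learnable problems need not have~\cite{ssss2010}. Theorem~\ref{thm:upper} uses only the learner's accuracy. Hanashiro, Shetty, and Jaillet~\cite{hanashiro2026} give a different separation between one and many distributions, caused by bounded label noise.

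\paragraph{The sample overhead of boosting.}
The closest lower bound we know is due to Blanc, Hayderi, Koch, and Tan~\cite{blanc2024}. In binary classification, they show that strong learning can need $\widetilde\Omega(\gamma^{-2})$ times as many examples as weak learning over smooth distributions. They note that the overhead is $O(\gamma^{-1})$ for distribution-independent weak learners, and ask whether an efficient booster can attain it. Their learner is specified by its edge alone, whereas we vary the excess risk separately from the margin. Our gap between $\gamma^{-2}$ and $\gamma^{-1}$ arises in a different model and does not settle their question.

\paragraph{Calls and rounds.}
Order $\gamma^{-2}\log n$ is the classical number of iterations for boosting and related methods~\cite{freund1995,klein2015}. Our use of a random matrix to rule out mixtures of few hypotheses follows Klein and Young~\cite{klein2015}. Exchanging many calls for fewer rounds is the subject of parallel boosting~\cite{karbasi2024,lyu2024}, and hiding random directions from an oracle algorithm is a technique of Nemirovski~\cite{nemirovski1994}. In Theorem~\ref{thm:calls}, all calls may be sequential, and the resource being bounded is data.

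\paragraph{Other borrowed tools.}
Lemma~\ref{lem:exposure} adapts the observation that farthest points are exposed, familiar from the proof of Straszewicz's theorem~\cite[Theorem~18.6]{rockafellar1970}. The polynomial keys in Appendix~\ref{app:lower} use the idea of Shamir's secret sharing~\cite{shamir1979}. Appendix~\ref{app:certificate} uses a standard second-moment calculation for a planted distribution.

\section{Discussion and Open Problems}
\label{sec:discussion}

The training data used by proxy-boosting can be reduced by a factor of order $\log(1+\gamma^2/\xi)/\gamma$ with no assumption beyond the accuracy of its oracle. In the worst case no larger saving is possible, and any saving beyond a constant requires more than $\exp(n^{1/4})$ black-box calls.

\paragraph{When accuracy is worth its cost.}
A more accurate learner usually needs more data. For $\xi\geq\gamma^2$, our training cost is proportional to $\xi\,m_0(\xi)$, so extra accuracy pays only when excess risk falls faster than $1/m_0$. For example, suppose $m_0(\xi)=d\log(1/\xi)$ with a fixed design. Taking $\xi=\gamma^3$ uses $O(d\gamma^{-1}\log n)$ training examples, against order $d\gamma^{-2}\log(1/\gamma)\log n$ for the baseline.

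\paragraph{Remaining gaps.}
For the proportional design with $\xi<\gamma^2$, our bounds differ by a factor of order $\log(1+\gamma^2/\xi)$. We have not optimized the evaluation cost or the exponents $1/10$ and $1/4$.

\paragraph{Structured learners and unseen proxies.}
Our hard problems are artificial, and their learners are accurate on a specified family of instances, not on all example distributions. It would be useful to identify a property of practical training procedures that permits reuse with few calls. Like the proxy-boosting theorem, our results concern the training proxies. Whether accuracy also reduces the number of proxies needed for generalization is left open.

\appendix
\section{Analysis of Data Reuse}
\label{app:reuse}

\paragraph{The baseline.}
Run proxy-boosting for $B_0=\lceil32\gamma^{-2}\log(6n)\rceil$ rounds with rate $\eta_0=\gamma/4$. Each round uses a fresh dataset and one fresh evaluation example per proxy. Let $\widehat v^{(s)}\in[-1,1]^n$ be the observed violations, and put $W_s=\sum_i\exp(\eta_0\sum_{j\leq s}\widehat v_i^{(j)})$. Given the past, the weighted observed violation has mean at most $-\gamma+\xi\leq-\gamma/2$. Since $e^x\leq1+x+x^2$ on $[-1,1]$,
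\[
\E W_{B_0}\leq n(1-\eta_0\gamma/2+\eta_0^2)^{B_0}\leq ne^{-B_0\gamma^2/16}.
\]
By Markov's inequality, with probability at least $5/6$, every $i$ satisfies
\[
\sum_s\widehat v_i^{(s)}\leq\frac{4\log(6n)}\gamma-\frac{B_0\gamma}4\leq-\frac{B_0\gamma}8.
\]
By the Azuma--Hoeffding inequality, the true sum for a given $i$ exceeds the observed sum by more than $B_0\gamma/8$ with probability at most $e^{-B_0\gamma^2/32}\leq1/(6n)$. A union bound proves Equation~\ref{eq:baseline}.

\paragraph{Exposed points.}
Fix an instance, a rate $\eta>0$, and $q\in\Delta_n$ with positive entries. The set $V\subseteq[-1,1]^n$ is compact and has $\ell_\infty$ diameter at most one. The function $\Phi_q$ is $1$-Lipschitz in $\ell_\infty$. At any point of $[-1,1]^n$, its gradient is a probability vector $p$ with $e^{-2\eta}q_i\leq p_i\leq e^{2\eta}q_i$, and its Hessian is $\eta(\operatorname{diag}(p)-pp^\top)$. Hence, for $y,\bar z\in[-1,1]^n$,
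\begin{equation}\label{eq:smooth}
\Phi_q(y)\leq\Phi_q(\bar z)+\nabla\Phi_q(\bar z)\cdot(y-\bar z)+\frac{\eta e^{2\eta}}2\|y-\bar z\|_q^2.
\end{equation}

\begin{lemma}[A mixture of exposed points]\label{lem:exposure}
For every $\lambda>0$, there is a finitely supported distribution $\mu$ on $V$ whose mean $\bar z$ satisfies $\Phi_q(\bar z)\leq-\gamma+4\lambda$, and such that every $z$ in its support is exposed with curvature $\lambda$ by
\[
u^z_i=p_i+2\lambda q_i(1-z_i),\qquad p=\nabla\Phi_q(\bar z).
\]
\end{lemma}
\begin{proof}
Among finitely supported distributions on $V$, minimize
\[
\Phi_q\Bigl(\E_{z\sim\mu}z\Bigr)-\lambda\E_{z\sim\mu}\|\mathbf 1-z\|_q^2.
\]
The minimum is attained, because the objective is a continuous function on the convex hull of the compact set $\{(z,\|\mathbf 1-z\|_q^2):z\in V\}\subset\mathbb R^{n+1}$. The point mass at $v(h^*)$ has objective at most $-\gamma$. Since $\|\mathbf 1-z\|_q^2\leq4$, the first claim follows.

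Now move a small amount of mass from a support point $z$ to any $y\in V$. The derivative of the objective is nonnegative, so
\[
p\cdot(y-z)\geq\lambda\bigl(\|\mathbf 1-y\|_q^2-\|\mathbf 1-z\|_q^2\bigr)
=\lambda\|y-z\|_q^2-2\lambda\sum_iq_i(1-z_i)(y_i-z_i).
\]
Rearranging gives Equation~\ref{eq:exposed} for $u^z$.
\end{proof}

\begin{lemma}[One dataset permits a large step]\label{lem:step}
Let $\xi\leq\gamma/128$ and $\eta=2^{-11}\log(1+\gamma^2/\xi)$. With probability at least $3/4$, some mixture $\pi$ of the candidates $A(w,S)$, $w\in\mathcal G$, satisfies $\Phi_q(v(\pi))\leq-\gamma/2$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:exposure} with $\lambda=\gamma/32$. Then $\|u^z-p\|_1\leq4\lambda$ and $1\leq\|u^z\|_1\leq2$. For each support point $z$, choose $w^z\in\mathcal G$ within $\ell_1$ distance $\xi$ of $u^z/\|u^z\|_1$. These choices do not depend on $S$. Define
\[
y^z=v(A(w^z,S)),\qquad y=\E_{z\sim\mu}y^z,\qquad
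X=\E_{z\sim\mu}\bigl[u^z\cdot(y^z-z)\bigr].
\]
Thus $y$ is the violation vector of a mixture of candidates.

Definition~\ref{def:learner} gives $\E[w^z\cdot(y^z-z)]\leq\xi$. Since $\|y^z-z\|_\infty\leq1$, replacing $w^z$ by $u^z/\|u^z\|_1$ adds at most $\xi$. Therefore $\E X\leq4\xi$. Equation~\ref{eq:exposed} gives $X\geq0$, so $X\leq16\xi$ with probability at least $3/4$. Moreover,
\begin{equation}\label{eq:closeness}
\|y-\bar z\|_q^2\leq\E_{z\sim\mu}\|y^z-z\|_q^2\leq\frac X\lambda,
\qquad
p\cdot(y-\bar z)\leq X+4\lambda.
\end{equation}
Substituting in Equation~\ref{eq:smooth}, on the event $X\leq16\xi$ we obtain
\[
\Phi_q(y)\leq-\gamma+8\lambda+X+\frac{\eta e^{2\eta}X}{2\lambda}
\leq-\frac{3\gamma}4+16\xi+\frac{256\,\xi\,\eta e^{2\eta}}\gamma.
\]
The inequality $te^{t/2}\leq e^t-1$, with $t=\log(1+\gamma^2/\xi)$, shows that $\eta e^{2\eta}\leq2^{-11}\gamma^2/\xi$. Each of the last two terms is therefore at most $\gamma/8$.
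\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $\xi>\gamma/128$, then $\Lambda\geq\xi\gamma^{-3}\log n\geq\gamma^{-2}\log n/128$, and the baseline suffices. Assume $\xi\leq\gamma/128$. Note that $B=O(1+\Lambda)=O(\gamma^{-2}\log n)$.

\emph{Evaluation.} Take $\mathcal G$ to be a maximal $\xi$-separated set, so that $|\mathcal G|\leq(3/\xi)^n$ by a volume comparison. In each round, draw
\[
\bigl\lceil32\gamma^{-2}\log\bigl(96Bn(3/\xi)^n\bigr)\bigr\rceil=O\bigl(n\gamma^{-2}\log(1/\xi)\bigr)
\]
evaluation examples per proxy. By Hoeffding's inequality and a union bound, with probability at least $5/6$ all estimates in all rounds are within $\gamma/8$ of the true values. The same bound then holds for mixtures.

\emph{Progress.} Call a round good if the conclusion of Lemma~\ref{lem:step} holds. Given the past, each round is good with probability at least $1/2$. Fewer than $B$ of the $8B$ rounds are good with probability at most $e^{-9B/4}<1/6$. When the estimates are accurate, every good round is kept. So with probability at least $2/3$, the estimates are accurate and we keep ensembles $\pi_1,\ldots,\pi_{B'}$ with $B'\geq B$.

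The normalizing factor in each update is at most $e^{-3\eta\gamma/8}$. The final weight of proxy $i$ is at most one, so
\[
\frac1n\exp\Bigl(\eta\sum_{s=1}^{B'}\widehat v_i(\pi_s)+\frac{3\eta\gamma B'}8\Bigr)\leq1.
\]
It follows that
\[
\frac1{B'}\sum_{s=1}^{B'}v_i(\pi_s)\leq\frac\gamma8-\frac{3\gamma}8+\frac{\log n}{\eta B}\leq0.
\]
Summing the examples and calls over the $8B$ rounds gives the stated budgets.

\emph{The proportional design.} Replace $\xi$ by $\max\{\xi,\gamma^2\}$ before choosing between the two cases above. Then $\eta\leq2^{-11}$, and each $u^z/\|u^z\|_1$ lies between $q/2$ and $2q$ coordinatewise. In each round, let $\mathcal G$ be a maximal $\xi$-separated subset of $\{w\in\Delta_n:q/2\leq w\leq2q\}$.

Consider an infinite stream of independent triples $(i,x,U)$, with $i\sim q$, $x\sim\mathcal D_i$, and $U$ uniform on $[0,1]$. Let $S_w$ consist of the first $m_0$ pairs $(i,x)$ with $U\leq w_i/(2q_i)$. It has exactly the distribution required for the weighting $w$. The proof of Lemma~\ref{lem:step} uses only the marginal distribution of each candidate, so it applies to the candidates $A(w,S_w)$.

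All the datasets $S_w$ are complete once $m_0$ triples with $U\leq1/4$ have appeared. This takes $4m_0$ draws in expectation, and at most $16m_0$ with probability at least $3/4$. We draw $16m_0$ triples and skip the round if they do not suffice. A round is then completed and good with probability at least $1/2$, which is all that the preceding argument used.
\end{proof}

\paragraph{A single dataset at very high accuracy.}
Consider a fixed design with $\xi\leq2^{-11}\gamma^3/n$. Take $q$ uniform, $\lambda=\gamma/32$, and $\eta=8\gamma^{-1}\log n$. Lemma~\ref{lem:exposure} gives $\max_i\bar z_i\leq\Phi_q(\bar z)+\gamma/8\leq-3\gamma/4$. Equation~\ref{eq:closeness} and the bound on $X$ hold for every $\eta$. Hence, with probability at least $3/4$,
\[
\|y-\bar z\|_\infty^2\leq nX/\lambda\leq512\,n\xi/\gamma\leq\gamma^2/4.
\]
Some mixture of the candidates then has all violations at most $-\gamma/4$. Evaluate the candidates to accuracy $\gamma/8$ with failure probability $1/12$. The mixture minimizing the largest estimated violation solves the problem.

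\section{Blind Spots and a Violated Weighting}
\label{app:certificate}

This appendix develops the construction shared by the two lower bounds. Assume Equation~\ref{eq:range}. All asymptotic statements are as $n\to\infty$, uniformly in the other parameters, and $n_0$ is taken sufficiently large.

Let $b=\lceil\log n\rceil$ and $M=n^2$, and call the elements of $[M]$ \emph{labels}. Fix $\kappa\in[n^{-1/9},1/(2b)]$. Let $\theta\in\{0,1\}^{n\times M}$ have independent Bernoulli$(\kappa)$ entries. Column $a$ marks the blind spot of label $a$. For $P\subseteq[M]$ with $|P|\leq1/\kappa$, define the vector $f_P$ by
\[
f_P(i)=\prod_{a\in P}\frac{1-\theta_{ia}}{1-\kappa}\in[0,4].
\]
Each coordinate has mean one. Set
\[
g=\left\lfloor\frac b{32\gamma}\right\rfloor,\qquad
k=\left\lfloor\frac{\log n}{4\log(1+1/(g\kappa))}\right\rfloor,\qquad R=kg.
\]
We have $g\geq1$ and $64\gamma\leq1/(g\kappa)\leq n^{1/9}$, so $k\geq1$ and $R\leq b^2/\gamma^2\leq M$. Each floor loses at most a factor of two, and therefore
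\begin{equation}\label{eq:R}
R\geq\frac{b\log n}{512\,\gamma\log\bigl(1+64\gamma/(b\kappa)\bigr)}.
\end{equation}

\begin{lemma}[A violated weighting]\label{lem:certificate}
Fix $I\subseteq[M]$ with $|I|=R$. With probability $1-o(1)$ over $\theta$, there is $p\in\Delta_n$ such that:
\begin{enumerate}
\item[(i)] $p\cdot(\mathbf 1-f_P)/8\geq-\gamma/2$ whenever $|P|\leq1/\kappa$;
\item[(ii)] $p\cdot(\mathbf 1-f_P)/8\geq3\gamma/2$ whenever $|P|\leq1/\kappa$ and $|P\cap I|\geq b$;
\item[(iii)] every set of at most $\lceil\sqrt n\rceil$ proxies has $p$-mass at most $\gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Partition $I$ into groups $G_1,\ldots,G_k$ of size $g$, and put
\[
\omega_i=\prod_{j=1}^k\Bigl(\frac1{g\kappa}\sum_{a\in G_j}\theta_{ia}\Bigr).
\]
Independence of the groups gives
\[
\E\omega_i^2=\Bigl(1+\frac{1-\kappa}{g\kappa}\Bigr)^k\leq n^{1/4},
\qquad\text{so}\qquad \E\|\omega\|_2\leq n^{5/8}.
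\]
Expand $\omega_i$ as an average of the products $\prod_j(\theta_{ia_j}/\kappa)$ over choices $a_j\in G_j$. Such a product times $f_P(i)$ is zero if some $a_j$ belongs to $P$, and has mean one otherwise. Thus
\[
e_P:=\E[\omega_if_P(i)]=\prod_{j=1}^k\Bigl(1-\frac{|P\cap G_j|}g\Bigr)\leq e^{-|P\cap I|/g}.
\]
In particular $e_P\leq1$ always, and $e_P\leq e^{-32\gamma}\leq1-16\gamma$ when $|P\cap I|\geq b$.

There are $N\leq(M+1)^{1/\kappa}$ sets $P$, and the rows of $\theta$ are independent. Symmetrization and Massart's finite-class lemma~\cite[Lemmas~26.2 and~26.8]{ssbd2014} give
\[
\E\max_P\Bigl|\frac1n\sum_i\omega_if_P(i)-e_P\Bigr|
\leq\frac2n\cdot4\E\|\omega\|_2\cdot\sqrt{2\log(2N)}=O(n^{-3/10}).
\]
Since $\gamma\geq n^{-1/10}$, the maximum is at most $\gamma$ with probability $1-o(1)$. On this event, the case $P=\emptyset$ gives $\sum_i\omega_i\geq(1-\gamma)n$. Set $p=\omega/\sum_i\omega_i$. Then
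\[
p\cdot f_P\leq\frac{e_P+\gamma}{1-\gamma}\leq e_P+4\gamma,
\]
which proves (i) and (ii). By Cauchy--Schwarz, the mass in (iii) is at most $2\lceil\sqrt n\rceil^{1/2}\|\omega\|_2/n$. This quantity has expectation $O(n^{-1/8})=o(\gamma)$, so Markov's inequality proves (iii).
\end{proof}

\paragraph{Hints.}
In both constructions, each example independently carries a \emph{hint} with probability $8b/m_0$. A hint names a uniformly random label, independently of $\theta$. Put
\[
m_*=\left\lfloor\frac{Rm_0}{80b}\right\rfloor.
\]

\begin{lemma}[The supply of hints]\label{lem:hints}
Fix $P$ with $|P|\leq1/\kappa$, and fix $j\leq b$. With probability at least $1-1/n$, a dataset of $m_0$ examples names at least $j$ distinct labels outside $P$. Conditional on this event, the first $j$ of them form a uniform $j$-subset of $[M]\setminus P$. On the other hand, $m_*$ examples name at most $R$ labels with probability at least $9/10$.
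\end{lemma}
\begin{proof}
Since $|P|+b\leq M/2$, each example names a new label outside $P$ with conditional probability at least $4b/m_0$, until $b$ have been found. A binomial variable with mean $4b$ is below $b$ with probability at most $e^{-9b/8}\leq1/n$, by the Chernoff bound. Uniformity follows from symmetry among the labels outside $P$. The last claim is Markov's inequality, since the expected number of hints is at most $R/10$.
\end{proof}

Given $m_*$ examples, we use a fixed rule to choose a set $I$ of $R$ labels that contains all named labels whenever this is possible. The set $I$ is independent of $\theta$, so Lemma~\ref{lem:certificate} applies to it.

\section{Lower Bound for All Algorithms}
\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\kappa=\xi/(8\gamma b)$, which lies in $[n^{-1/9},1/(16b)]$. Equation~\ref{eq:R} and $\log(1+512x)\leq512\log(1+x)$ give $R\geq b\Lambda/512^2$. It therefore suffices to rule out $m_*$ examples.

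\emph{Fixing the matrix.} By Hoeffding's inequality, with probability $1-o(1)$ every row of $\theta$ has at most $(1+\gamma)\kappa M$ ones. By Lemma~\ref{lem:certificate} and averaging, we may fix a matrix with this property for which the conclusion of that lemma holds with probability at least $9/10$ over the random set $I$. This matrix is part of the problem and is known to everyone.

\emph{Instances.} An instance is a list of real polynomials $\varphi_0,\varphi_1,\ldots,\varphi_M$ of degree at most $m_*$, called keys. An example contains a uniform point $t\in[0,1]$ and the values $\varphi_a(t)$ for all $a$. If it carries a hint naming $a\in[M]$, it also contains the whole polynomial $\varphi_a$. No hint names $0$. All proxies have this example distribution and threshold $1/2$.

\emph{Hypotheses.} For $|P|\leq1/\kappa$, define the open and locked \emph{profiles}
\[
o_P=\frac{\mathbf 1-f_P}8+\gamma\mathbf 1,
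\qquad
c_P=\frac{\mathbf 1-f_P}8+\bigl(4\gamma\kappa|P|-\gamma\bigr)\mathbf 1.
\]
Their entries lie in $[-1/2,1/2]$. A hypothesis consists of a profile, a set $J$ of locks, and a polynomial guess $\psi_a$ for each $a\in J$. We allow three kinds:
\begin{itemize}
\item a profile $o_P$ with no locks;
\item a profile $c_P$ with any $J\subseteq P$ of size $b$;
\item the profile $c_\emptyset=-\gamma\mathbf 1$ with $J=\{0\}$.
\end{itemize}
The loss on proxy $i$ is $1/2$ plus the $i$th entry of the profile if, for every $a\in J$, the value $\psi_a(t)$ equals the value listed for $a$ in the example. Otherwise the loss is one.

Distinct polynomials agree at finitely many points. Hence the violation vector equals the profile when all guesses are correct, and equals $\mathbf 1/2$ when they are not. The third kind of hypothesis shows that the problem is $\gamma$-realizable.

\emph{The learner.} Given $q$, find an allowed profile with the smallest $q$-average, preferring open profiles in a tie. This value is $\inf_hq\cdot v(h)$ in every instance. If the profile is open, return it.

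Otherwise it is $c_P$ with $|P|<1/(2\kappa)$, because $c_P\geq o_P$ for larger sets. Let $J$ consist of the first $b$ distinct labels outside $P$ named in the dataset. Return $c_{P\cup J}$ with locks $J$ and their revealed keys. This is allowed, since $|P|+b\leq1/\kappa$. If there are too few labels, return $o_P$.

By Lemma~\ref{lem:hints}, the last case contributes at most $2\gamma/n\leq\xi/4$ to the expected excess risk. Outside that case, $J$ is uniform, so we may draw its labels one at a time without replacement. For any row $i$, each draw has $\theta_{ia}=1$ with conditional probability at most
\[
\frac{(1+\gamma)\kappa M}{M-1/\kappa}\leq(1+2\gamma)\kappa.
\]
Consequently,
\[
\E f_J(i)\geq\Bigl(\frac{1-(1+2\gamma)\kappa}{1-\kappa}\Bigr)^b\geq1-4\gamma\kappa b=1-\frac\xi2.
\]
Using $f_{P\cup J}(i)=f_P(i)f_J(i)$ and $0\leq f_P(i)\leq4$, we obtain
\[
\E\bigl[c_{P\cup J}(i)-c_P(i)\bigr]
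=4\gamma\kappa b+\frac{f_P(i)}8\bigl(1-\E f_J(i)\bigr)\leq\frac\xi2+\frac\xi4.
\]
The total expected excess risk is at most $\xi$, so this is an $(m_0,\xi)$-learner.

\emph{Hardness.} Draw all coefficients of all keys independently from a standard Gaussian. The proxies share an example distribution, so we may give the algorithm its $m_*$ examples in advance. If no hint names $a$, the examples impose at most $m_*$ linear conditions on the $m_*+1$ coefficients of $\varphi_a$. Its conditional distribution therefore has no atoms. Almost surely, every hypothesis in the output ensemble with an unnamed lock has violation vector $\mathbf 1/2$.

With probability at least $4/5$, all named labels lie in $I$ and the vector $p$ of Lemma~\ref{lem:certificate} exists. On this event, every hypothesis $h$ in the ensemble satisfies $p\cdot v(h)\geq\gamma/2$. For an open profile this follows from (i). For a hypothesis with a wrong guess it is immediate. Any remaining hypothesis has $b$ locks in $P\cap I$, and (ii) applies.

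Thus $\max_iv_i(\pi)\geq p\cdot v(\pi)>0$. The algorithm fails with probability at least $4/5$ on a random instance, and hence on some fixed instance.
\end{proof}

\section{Lower Bound with a Call Budget}
\label{app:calls}

\begin{proof}[Proof of Theorem~\ref{thm:calls}]
Take $\kappa=1/(2b)$. Equation~\ref{eq:R} gives $R\geq2^{-16}b\gamma^{-2}\log n$, so it again suffices to rule out $m_*$ examples. The matrix $\theta$ is now random and hidden from the algorithm.

\emph{The problem.} An example is a hint or a blank. Thresholds are $1/2$, and losses do not depend on the example, so we specify hypotheses by their violation vectors. Let $\sigma=\lceil\sqrt n\rceil$ and $\phi=(1-\kappa)^{-b}\leq2$. For $J\subseteq[M]$ of size $b$, let $Z_J=\{i:f_J(i)=0\}$. For each $T\subseteq[n]$ with $|T|\leq\sigma$, include a hypothesis with
\[
v_i(h_{J,T})=-\gamma+\frac{1-\phi}8+\frac\phi8\,\mathbf 1[i\in Z_J\setminus T].
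\]
When $T=\emptyset$, this equals $-\gamma+(1-f_J(i))/8$. The set $T$ repairs the blind spot on a few proxies. Also include $h^*$ with violation vector $-\gamma\mathbf 1$, and $h_{\rm bad}$ with violation vector $\mathbf 1/2$.

\emph{The learner.} For $|J|=b$, write $F(J;q)=\min_Tq\cdot v(h_{J,T})$. This depends only on $q$ and the columns in $J$. For $|P|<b$, let $F(P;q)$ be the expectation of this quantity when the columns in $P$ are supplemented by $b-|P|$ fresh Bernoulli$(\kappa)$ columns. Taking $T=\emptyset$ shows that $F(\emptyset;q)\leq-\gamma$.

Put $\zeta=\xi/(8b)$. The learner chooses $P$ minimizing $F(P;q)+\zeta|P|$ over $|P|\leq b$. It completes $P$ to a set $J$ of size $b$ with the first distinct labels outside $P$ named in its dataset, and returns $h_{J,T}$ for the best $T$. If there are too few labels, it returns $h_{\rm bad}$. All ties are broken in a fixed order.

\emph{Accuracy.} Comparing the chosen $P$ with $\emptyset$ and with every set of size $b$ gives
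\[
F(P;q)\leq\inf_hq\cdot v(h)+\xi/8.
\]
Now fix $q$ and $P$ with $|P|<b$, and condition on the columns in $P$. The average of $F(J;q)$ over all completions $J$ is a U-statistic in the remaining columns. Its mean is $F(P;q)$, its order is at most $b$, and its kernel takes values in an interval of length at most one. By Hoeffding's inequality for U-statistics~\cite[Section~5]{hoeffding1963}, it exceeds its mean by $\xi/4$ with probability at most
\[
\exp\Bigl(-2\Bigl\lfloor\frac{M-b}b\Bigr\rfloor\frac{\xi^2}{16}\Bigr)\leq\exp(-n^{3/2}).
\]
Take a union bound over all $P$ and a $\xi/8$-net of $\Delta_n$ in $\ell_1$, which together give $\exp(O(n\log n))$ choices. Each $F(P;\cdot)$ is $1$-Lipschitz in $\ell_1$. So with probability $1-o(1)$ over $\theta$, the average over completions is at most $F(P;q)+\xi/2$ for all $P$ and $q$ simultaneously. By Lemma~\ref{lem:hints}, the learner then has expected excess risk at most $\xi/8+\xi/2+1/n\leq\xi$ for every $q$.

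\emph{Unnamed labels stay hidden.} Fix the algorithm's randomness and its $m_*$ examples, and suppose all named labels lie in $I$. Let $A_I$ be the same learner with its minimization restricted to $P\subseteq I$. The entire run against $A_I$, including the returned violation vectors, depends only on the columns in $I$. Condition on these columns. The weightings queried in this run are now fixed.

Let $q$ be one of them, and let $P\not\subseteq I$ with $|P|\leq b$. Then $F(P;q)$ is a function of the $n$ independent rows $(\theta_{ia})_{a\in P\setminus I}$, and its mean is $F(P\cap I;q)$. Up to an additive constant, $F(J;q)$ is $\phi/8$ times the $q$-mass left in $Z_J$ after its $\sigma$ heaviest elements are removed. Adding an element $i$ to a set with fewer than $\sigma$ elements leaves this mass at zero. Adding it to any other set raises the mass by the smaller of $q_i$ and the $\sigma$th largest weight in that set, and the latter is at most $1/\sigma$.

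Changing row $i$ therefore changes $F(J;q)$ by at most $\min\{q_i,1/\sigma\}$, for every choice of the fresh columns. The same bound holds for their average $F(P;q)$. The squares of these bounds sum to at most $1/\sigma$, so McDiarmid's inequality gives
\[
\mathbb P\bigl(F(P;q)\leq F(P\cap I;q)-\zeta\bigr)
\leq e^{-2\sigma\zeta^2}\leq\exp\Bigl(-\frac{n^{3/10}}{32b^2}\Bigr).
\]
There are at most $\exp(n^{1/4})$ queries and $(M+1)^b$ sets $P$. With probability $1-o(1)$, none of these events occurs. Every $P\not\subseteq I$ then has a strictly larger penalized value than $P\cap I$, so the true learner agrees with $A_I$ on every query of the run. By induction on the calls, the two runs are identical.

\emph{Failure.} With probability at least $9/10-o(1)$, the learner is accurate, all named labels lie in $I$, the two runs agree, and the vector $p$ of Lemma~\ref{lem:certificate} exists. Every returned hypothesis is then $h_{\rm bad}$ or some $h_{J,T}$ with $J\subseteq I$. In the second case, (ii) and (iii) give
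\[
p\cdot v(h_{J,T})\geq-\gamma+\frac{3\gamma}2-\frac\phi8\,\gamma\geq\frac\gamma4.
\]
Every mixture of returned hypotheses therefore violates some proxy. Averaging over $\theta$ yields a fixed problem and an $(m_0,\xi)$-learner on which the algorithm fails with probability greater than $1/2$.
\end{proof}

\end{document}
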